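# Meta-analysis of Bayesian analyses with undisclosed priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posteriors from related studies can be combined without access to their data or likelihoods, provided that the priors behind them are flat or known. We ask what can be learned when the meta-analyst knows neither the likelihoods nor the priors. A single group of posteriors then says essentially nothing about the population of effects. However, it is enough to know which studies are large and which are small. We give an update rule that contrasts the two groups and cancels their unknown baseline prior exactly. If the small studies are at most $\eta$ times the size of the large ones, its limiting criterion retains a fraction $1-\eta$ of the Kullback–Leibler information in the raw data of a large study. This constant is sharp and does not depend on the likelihood. The resulting superposterior is consistent, and under moment conditions it contracts at the rates available from raw data. In the normal model its centre is exactly minimax.

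## 1 Introduction

Random-effects meta-analysis treats the local effects $\theta_j$ of related studies as draws from a population $P_\varphi$, and places a prior $Q$ on the overall effect $\varphi$. Blomstedt et al. (2024) considered the case in which study $j$ reports only a posterior $\Pi_j$ for $\theta_j$. They proposed the *superposterior*

$$Q^*(d\varphi)\propto\prod_j\Big[\int p(\theta|\varphi)\,\Pi_j(d\theta)\Big]\,Q(d\varphi),\tag{1}$$

where $p(\cdot|\varphi)$ is the density of $P_\varphi$. The rule needs no information about how the studies were analysed.

One such detail does matter. If the studies used a prior $\nu$, the likelihood of $\Pi_j$ is $\int(dP_\varphi/d\nu)\,d\Pi_j$. This agrees with the factor in (1) when $\nu$ is flat. Otherwise (1) counts $\nu$ once per study and can concentrate at the wrong value. The usual remedy is to divide by $\nu$, which requires knowing it.

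### 1.1 Problem description and proposed solution

We ask two questions. (i) Can the population be recovered from posteriors when both the priors and the likelihoods are unknown? (ii) Can the unknown prior also be removed from each local posterior?

Without further information, the answers are negative (Theorem 3.1). They become positive if each study is labelled as large ($L$) or small ($S$). Let $\mathcal J_L,\mathcal J_S$ be the two groups, with $J_L,J_S$ members, and put $J=\min(J_L,J_S)$. Let $\pi_j$ be the density of $\Pi_j$. For a candidate population $P$, define

$$G_i(P)=\min_{w_j>0,\ \prod_j w_j=1}\ \int\log\Big(\frac1{J_i}\sum_{j\in\mathcal J_i}w_j\pi_j(\theta)\Big)P(d\theta),\qquad i\in\{L,S\}.\tag{2}$$

We propose the *contrasted superposterior*

$$Q^\dagger(d\varphi)\propto\exp\big\{\beta J\,[G_L(P_\varphi)-G_S(P_\varphi)]\big\}\,Q(d\varphi),\tag{3}$$

where $\beta>0$ is a learning rate. A factor shared by all the $\pi_j$ adds the same amount to $G_L$ and $G_S$, so it cancels. Our main result is that the information about $P$ survives this cancellation.

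### 1.2 An illustrative example

Let $\theta_j\sim\mathrm{Bernoulli}(\varphi)$. Suppose that half of the studies report posterior odds $3$ and the other half report $1/3$. Both rows below explain these reports exactly.

| $\varphi$ | prior odds | test sensitivity | test specificity |
|---|---|---|---|
| $1/2$ | $1$ | $3/4$ | $3/4$ |
| $7/10$ | $7/9$ | $9/14$ | $5/6$ |

Under the second row, replacing the prior by the population triples all reported odds. The corrected probabilities then average to $7/10$, as they should.

Now suppose that the first row is true, and add large studies that run the test twice. They report odds $9,1,1/9$ with probabilities $5/16,6/16,5/16$. Tripling these odds gives an average probability of $37/56\approx0.66$. A valid correction must make both groups average to $\varphi$, so the second row is refuted. Large studies respond less to a change of prior, and (3) measures this difference.

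### 1.3 Further discussion of the setting

Independently across studies, for $j\in\mathcal J_i$,

$$\theta_j\sim P_0,\qquad Z_j\sim h(\cdot|\theta_j),\qquad D_j\sim f_i(\cdot|\theta_j).$$

Here $D_j$ is the study's data and $Z_j$ is its private background knowledge, which may be absent. They are independent given $\theta_j$. The study forms its own prior $\nu_j\propto h(Z_j|\cdot)\,\nu$ and reports $\Pi_j\propto f_i(D_j|\cdot)\,\nu_j$. Thus the local priors may all differ, but they descend from a common *baseline prior* $\nu$, which need not resemble $P_0$.

All spaces are Polish, and the densities $h,f_L,f_S$ are positive. The measure $\nu$ is $\sigma$-finite and the posteriors are proper. The meta-analyst sees the posteriors and the labels, and knows none of $\nu,h,f_L,f_S$.

If data were i.i.d. with known sample sizes and there were no background knowledge, one could recover $\log\nu$ as the intercept of a regression of $\log\pi_j$ on sample size. That shortcut is unavailable here: the sizes are unknown, and background knowledge would shift the intercept.

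### 1.4 Summary of contributions

- We show that one group of posteriors is compatible with essentially every population.
- We prove a sharp inequality showing that two ordered groups identify whatever the raw data of the large studies would identify.
- We prove concentration and finite-sample rates for (3) and for the refined local posteriors. The bounds do not depend on $\nu$.

### 1.5 Organization of the paper

Section 2 presents the updates and Section 3 their theory. Section 4 discusses related work, and Section 5 concludes. All proofs are in the appendices.

## 2 Contrasted meta-analysis

Write $Y_j=(Z_j,D_j)$, and let $g_i(y|\theta)=h(z|\theta)f_i(d|\theta)$ be its density. Put $m_i^P=\int g_i(\cdot|\theta)P(d\theta)$ and $m_i=m_i^{P_0}$. The posterior under prior $P$ is denoted by $P(\cdot|y)$. We write $P(u)$ for $\int u\,dP$, and $\|\cdot\|$ for the total variation ($L^1$) norm.

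Throughout, we assume that

$$\big|\log\{g_i(y|\theta)/m_i(y)\}\big|\le A_i(y)+A(\theta),\qquad m_i(A_i)<\infty,\tag{4}$$

for some nonnegative functions $A_i,A$. A population $P$ is *admissible* if $P\ll\nu$ and $P(A)<\infty$. We take $P_0$ and all the $P_\varphi$ to be admissible. For normal data, $P(A)<\infty$ only requires a finite variance.

### 2.1 Updating belief on the overall effect

In (2) we take $\pi_j=d\Pi_j/d\Pi_1$, so that the integrals are finite by (4). The minimization is a smooth convex problem in $\log w$, and its minimum is attained.

**Proposition 2.1.** *For given $Y_1,Y_2,\dots$, the measure $Q^\dagger$ does not depend on the baseline prior, on the order of the studies, or on which study serves as the reference.*

### 2.2 Post-hoc refinement of local posteriors

Let $w$ attain the minimum in (2) for $P=P_\varphi$. For $j\in\mathcal J_i$, set

$$\Pi_j^\varphi(d\theta)=\frac{w_j\pi_j(\theta)}{J_i^{-1}\sum_{l\in\mathcal J_i}w_l\pi_l(\theta)}\,P_\varphi(d\theta).\tag{5}$$

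These are probability measures, and they too are free of $\nu$. We will show that $\Pi_j^\varphi$ is close to $P_\varphi(\cdot|Y_j)$, the conditional posterior in a hierarchical model with full access to the evidence. The refined posterior of study $j$ is $\int\Pi_j^\varphi\,Q^\dagger(d\varphi)$.

### 2.3 Normal random effects as a special case

Let $P_\varphi=\mathcal N(\mu,\tau^2)$, with no background knowledge. Let $D_j\sim\mathcal N(\theta_j,1/n_i)$ be a mean of $n_i$ observations, where $n_S<n_L$. Denote the group averages by $\bar D_i$.

**Proposition 2.2.** *Given $\tau$, and with a flat prior on $\mu$, the measure $Q^\dagger$ is normal with variance $1/\{\beta J(n_L-n_S)\}$ and mean*

$$\hat\mu=\frac{n_L\bar D_L-n_S\bar D_S}{n_L-n_S}.$$

*Among all estimators computed from the labelled posteriors, $\hat\mu$ minimizes the largest mean squared error over $(\mu,\nu)$. This remains true if $\tau,n_L,n_S$ are disclosed.*

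For $J_L=J_S$ and $\eta=n_S/n_L$, the variance of $\hat\mu$ exceeds that of the inverse-variance weighted mean of the raw data by the factor

$$\Big(\frac{1+\eta}{1-\eta}\Big)^2+\frac{\tau^4}{(\tau^2+1/n_L)(\tau^2+1/n_S)}.$$

This is the exact price of an undisclosed prior in this model. It is below $2.5$ when $\eta=1/10$. By comparison, if $\nu$ has density $e^{b\theta}$, the centre of (1) has a bias between $b/n_L$ and $b/n_S$, however many studies there are.

## 3 Inference from posteriors with an unknown prior

### 3.1 One group of studies

**Theorem 3.1.** *Fix a group $i$, and let $P$ be any admissible population equivalent to $\nu$. There exist a likelihood $g'$ and a prior $\nu'$ such that studies with population $P$, likelihood $g'$ and prior $\nu'$ report posteriors with exactly the same law as the studies in group $i$.*

In particular, assuming a normal population does not help, since every mean and every positive variance remain possible.

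### 3.2 Two ordered groups

Let $F_{i,\theta}$ be the distribution with density $f_i(\cdot|\theta)$. The following condition says that small studies are less informative.

**(O)** There are a Markov kernel $T$ and $\eta<1$ such that, for all $\theta$ and all distributions $F$,

$$F_{L,\theta}T=F_{S,\theta},\qquad \mathrm{KL}(FT;F_{S,\theta})\le\eta\,\mathrm{KL}(F;F_{L,\theta}).$$

**Lemma 3.2.** *Suppose that each $D_j$ is an i.i.d. sample from a common model indexed by $\theta_j$. The sample sizes may be random, independently of $(\theta_j,Z_j)$. If they are at least $n_L$ in group $L$ and at most $n_S<n_L$ in group $S$, then (O) holds with $\eta=n_S/n_L$.*

Define

$$\mathcal E_i(P)=\min_\gamma\ \mathrm{KL}\big(\gamma;\ P(d\theta)\,g_i(y|\theta)\,dy\big),$$

where $\gamma$ ranges over couplings of $m_i$ and $P$. This is the smallest change to the likelihood that would let $P$ explain the evidence in group $i$. Clearly $\mathcal E_i(P_0)=0$. We will see that $G_L-G_S$ estimates $-(\mathcal E_L-\mathcal E_S)$, up to an additive constant.

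Our benchmark is the information against $P$ in the raw data of one large study, for an analyst who knows its likelihood:

$$I(P)=\mathrm{KL}\Big(\int F_{L,\theta}\,P_0(d\theta);\ \int F_{L,\theta}\,P(d\theta)\Big).$$

**Theorem 3.3.** *Under (O), every admissible $P$ satisfies*

$$\mathcal E_L(P)-\mathcal E_S(P)\ \ge\ (1-\eta)\,I(P).$$

*For $\eta=n_S/n_L$, the constant $1-\eta$ cannot be increased.*

The inequality holds for all admissible $P$, near $P_0$ or not, and background knowledge does not weaken it. Some ordering of the groups is necessary for the rule to work, and the exact requirement is as follows.

**Proposition 3.4.** *Suppose that the ratios $g_i(y|\theta)/g_i(y|\theta')$ are bounded. Then $P_0$ minimizes $\mathcal E_L-\mathcal E_S$ over all $P\ll\nu$ if and only if $\mathrm{KL}(m_L;m_L^R)\ge\mathrm{KL}(m_S;m_S^R)$ for all $R\ll\nu$.*

When imposed for every $P_0$, this is the *less noisy* order of Körner and Marton (1977).

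### 3.3 Concentration in the limit of many studies

From now on $P_0=P_{\varphi_0}$, and we write $I(\varphi)=I(P_\varphi)$.

**Theorem 3.5.** *Assume (O), and suppose that*

1. *$\Phi$ is a compact metric space and $\varphi\mapsto P_\varphi$ is continuous in total variation;*
2. *$A$ is uniformly integrable under $\{P_\varphi\}$;*
3. *$\varphi_0$ is in the support of $Q$, and $I(\varphi)>0$ for $\varphi\neq\varphi_0$.*

*Then, for every $\beta>0$ and every neighbourhood $B$ of $\varphi_0$, $Q^\dagger(B)\to1$ almost surely as $J\to\infty$.*

This covers normal data with a normal population, when $(\mu,\tau)$ ranges over a compact subset of $\mathbb R\times(0,\infty)$.

### 3.4 Rates of contraction

Rates require a moment condition.

**(M)** There are functions $W_i$ and a constant $H$ such that $g_i(y|\theta)\le W_i(y)\,g_i(y|\theta')$ for all $y,\theta,\theta'$, and

$$m_i(W_i^5)\le H,\qquad m_i\Big(W_i^3\,\big(m_i^{P_\varphi}/m_i-1\big)^2\Big)\le H\,I(\varphi)\quad\text{for all }\varphi.$$

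After enlarging $H$, the last inequality follows from the rest of (M) in two cases.

- **Regular families.** It holds if $\|P_\varphi-P_0\|^2$ is at most a constant times $I(\varphi)$, because $|m_i^P/m_i-1|\le W_i\|P-P_0\|$. For normal data with bounded effects, one can take $W_i(y)=e^{C(1+|y|)}$.
- **Arbitrary families.** It holds if the $W_i$ are bounded and there is no background knowledge. This follows from data processing and the bound $(t-1)^2\le C(t-1-\log t)$ for bounded $t$.

We measure the error of the refinement (5) by

$$M(\varphi)=\sum_{i\in\{L,S\}}\frac1{J_i}\sum_{j\in\mathcal J_i}\big\|\Pi_j^\varphi-P_\varphi(\cdot|Y_j)\big\|^2.$$

**Theorem 3.6.** *Assume (O) and (M). There is a constant $C$, depending only on $H$, such that with $c=(1-\eta)/C$, for all $0<\beta\le c$ and all group sizes,*

$$\mathbb E\left[\Big(\int e^{\,c\beta J\{I(\varphi)+M(\varphi)\}}\,Q^\dagger(d\varphi)\Big)^{1/2}\right]\le2\left(\frac{\int e^{-c\beta JI}\,dQ}{\int e^{-C\beta JI}\,dQ}\right)^{1/2}.\tag{6}$$

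**Corollary 3.7.** *Under the same conditions, fix $\beta\le c$. The following limits hold in probability.*

*(a) Let $\varphi_0$ be interior to $\Phi\subset\mathbb R^d$, with $I(\varphi)\asymp|\varphi-\varphi_0|^2$. Let $Q$ have a bounded density that is bounded away from zero near $\varphi_0$. Then $Q^\dagger(|\varphi-\varphi_0|^2+M>t_J/J)\to0$ whenever $t_J\to\infty$.*

*(b) For any $\Phi$, suppose that $Q(I\le\varepsilon_J^2)\ge e^{-J\varepsilon_J^2}$ and $J\varepsilon_J^2\to\infty$. Then $Q^\dagger(I+M>t\varepsilon_J^2)\to0$ for some constant $t$.*

These are the usual rates for a tempered posterior computed from the raw data of $J$ large studies with a known likelihood. The unknown prior is an infinite-dimensional nuisance with no assumed smoothness, yet not knowing it costs only a constant factor. If $c$ is unknown, any slowly vanishing $\beta$ is eventually small enough, and (a) holds with $\beta J$ in place of $J$.

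## 4 Related work

### 4.1 Combining posteriors

The setting, the superposterior and the aim of post-hoc refinement are due to Blomstedt et al. (2024). Their concentration theorems assume that the factors in (1) are proportional to the densities of the reports. Dividing out a known prior is standard; see Hogg et al. (2010), Goudie et al. (2019) and Jewsbury et al. (2026). Egger et al. (1997) compare small and large studies to detect bias, and $\hat\mu$ is an extrapolation in the same spirit. We know of no earlier consistent rule for unknown priors together with general unknown likelihoods.

### 4.2 Identification from reported beliefs

Libgober (2021) recovers an unknown prior and experiment from posteriors together with hypothetical beliefs. Chen et al. (2021) aggregate information using beliefs about the beliefs of others. Our rule asks the studies for no further beliefs.

### 4.3 Entropic optimal transport

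The functional (2) is the dual form of an entropic transport problem. Rigollet and Weed (2018) linked such problems to maximum likelihood. Mena et al. (2020) showed, for a specified likelihood, that the transport loss dominates the negative log-likelihood and is minimized at the truth; see also Mena (2026). This is the closest earlier result. It corresponds to $\eta=0$ in Theorem 3.3, with no background knowledge, in which case the small studies simply disclose the prior.

Rigollet and Stromme (2022) proved dimension-free rates for bounded costs. Lemma A.1 is a bound of that type under a moment condition, and it uses the rounding step of Altschuler et al. (2017).

### 4.4 Contrasts and generalized posteriors

Hinton (2002) and Lyu (2011) subtract divergences ordered by data processing to cancel a normalizing constant. Here the cancelled object is an unknown function. Rule (3) is a generalized posterior in the sense of Bissiri et al. (2016). The passage from exponential moments to contraction follows Zhang (2006) and Bhattacharya et al. (2019).

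## 5 Conclusion and future work

One label per study is enough to remove an undisclosed baseline prior from a collection of posteriors. The two groups must share the population, the baseline prior and the law of background knowledge. Publication bias, or effects that vary with study size, would violate these assumptions.

We have treated posterior densities as known exactly. We also make no claim that credible sets of $Q^\dagger$ have nominal coverage. Calibrating $\beta$, and finding the efficient rule outside the normal model, remain open.

---

# Supplementary Material

## A Transport preliminaries

We quote two results.

**Existence of potentials** (Csiszár, 1975; Rüschendorf and Thomsen, 1993; Nutz, 2022, Sections 2 and 4). Let $m,P$ be probability measures. Suppose that $|\ell(y,\theta)|$ is at most the sum of an $m$-integrable function of $y$ and a $P$-integrable function of $\theta$. Then

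$$V_\ell(P)=\max_\gamma\{\gamma(\ell)-\mathrm{KL}(\gamma;m\otimes P)\}$$

has a unique maximizer among couplings of $m$ and $P$. Its density is $k(y,\theta)=e^{\ell(y,\theta)+a(y)+b(\theta)}$, with $a\in L^1(m)$ and $b\in L^1(P)$. Hence $V_\ell(P)=-m(a)-P(b)$.

For $\ell_i=\log(g_i/m_i)$ and $m=m_i$, the definitions give $V_{\ell_i}=-\mathcal E_i$.

**Bernstein's inequality** (Pinelis and Sakhanenko, 1986). Let $\xi_1,\dots,\xi_N$ be i.i.d. centred vectors in a separable Hilbert space, with $\|\xi_j\|_2\le B$ and $\mathbb E\|\xi_j\|_2^2\le K$. Their average satisfies

$$\mathbb P(\|\bar\xi\|_2>x)\le2\exp\{-Nx^2/(2K+2Bx)\}.$$

### A.1 The empirical problem

Let $Y_1,\dots,Y_N$ be i.i.d. from $m$, with empirical measure $\hat m$. Let $\hat V_\ell(P)$ be the minimum in (2) with $\pi_j=e^{\ell(Y_j,\cdot)}$.

The objective is at least $\max_j\{\log w_j+P(\log\pi_j)\}-\log N$, so the minimum is attained. Let $\hat\rho_j$ be the measures (5) at a minimizer. The Lagrange condition says that they have equal mass. Since they average to $P$, each has mass one.

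Call any $N$ probability measures $\rho_j$ with average $P$ a *splitting* of $P$. Substituting (5) shows that every splitting satisfies

$$\frac1N\sum_j\big\{\rho_j(\ell(Y_j,\cdot))-\mathrm{KL}(\rho_j;P)\big\}=\hat V_\ell(P)-\frac1N\sum_j\mathrm{KL}(\rho_j;\hat\rho_j).\tag{7}$$

So $\hat V_\ell(P)$ is the maximum of the left side, attained only at $\hat\rho$.

Put $k_j=k(Y_j,\cdot)$. Since $\ell=\log k-a-b$, the left side of (7) also equals $-\hat m(a)-P(b)-N^{-1}\sum_j\mathrm{KL}(\rho_j;k_jP)$. Therefore

$$\hat V_\ell(P)=V_\ell(P)-(\hat m-m)(a)-\Delta,\qquad\Delta=\min_\rho\frac1N\sum_j\mathrm{KL}(\rho_j;k_jP),\tag{8}$$

where the minimum over splittings is attained at $\hat\rho$.

**Lemma A.1.** *Suppose that $1/U(y)\le k(y,\theta)\le U(y)$ and $m(U^4)\le K$. There is a constant $C_K$ such that $\mathbb P(\Delta>C_Kt)\le4e^{-Nt}$ for all $t>0$. Consequently $\mathbb E\,e^{N\Delta/(2C_K)}\le5$.*

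*Proof.* Write $U_j=U(Y_j)\ge1$, and call $j$ an outlier if $U_j>t^{-1/3}$. Set $(u_j,U_j')=(1,1)$ for outliers, and $(u_j,U_j')=(k_j,U_j)$ otherwise. Bars denote averages over $j$. Put

$$s=\min(1,1/\bar u),\qquad d_j=P\big(u_j(1-s)\big).$$

Then $\bar d=P((\bar u-1)_+)=P((1-\bar u)_+)$. The measures

$$\rho_j=\big\{u_js+(d_j/\bar d)(1-\bar u)_+\big\}P$$

form a splitting of $P$, with the convention $0/0=0$.

As $1-s\le(\bar u-1)_+$, we have $d_j\le U_j'\bar d$. Bounding KL by $\chi^2$ gives

$$\mathrm{KL}(\rho_j;u_jP)\le P\big(u_j(1-s)^2\big)+(d_j/\bar d)^2\,P\big((1-\bar u)_+^2/u_j\big)\le U_j'^{\,3}\,\|\bar u-1\|_2^2,$$

where the norm is that of $L^2(P)$. For an outlier, changing the reference from $P$ to $k_jP$ costs at most $\log U_j$. Hence

$$\Delta\le\overline{U'^{\,3}}\ \|\bar u-1\|_2^2+\frac1N\sum_{j\text{ outlier}}\log U_j.\tag{9}$$

We have $m(U;\,U>t^{-1/3})\le Kt$. By the exponential Markov inequality, the last term of (9) exceeds $(K+1)t$ with probability at most $e^{-Nt}$. If $t>1$, every index is an outlier and $\bar u=1$, so the tail bound follows.

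Let $t\le1$. Then $tU_j'^{\,3}\le1$, so $\mathbb Ee^{tU_j'^{\,3}}\le1+2Kt$. This gives $\mathbb P(\overline{U'^{\,3}}>2K+1)\le e^{-Nt}$.

Next, $\mathbb Ek_j=1$ implies $\|\mathbb Eu_j-1\|_2\le Kt$. Apply Bernstein's inequality to $u_j-\mathbb Eu_j$, with $B=t^{-1/2}$ and $x=4K\sqrt t$. It gives $\mathbb P(\|\bar u-1\|_2>5K\sqrt t)\le2e^{-Nt}$.

Inserting the three bounds in (9) proves the tail estimate. Integrating it gives the exponential moment. ∎

### A.2 Size of the potentials

Fix a group, drop its index, and take $\ell=\log(g/m)$.

**Lemma A.2.** *Suppose that $g(y|\theta)\le W(y)g(y|\theta')$ for all $y,\theta,\theta'$, and $m(W^5)\le H$. The potentials can be chosen so that $R=e^bP$ is a probability measure and*

$$a=\log(m/m^R),\qquad|a|\le\log W,\qquad(HW)^{-1}\le k\le HW.$$

*Moreover, $\mathcal E(P)$ and $m(Wa^2)$ are both at most $4H^3\,m\big(W^3(m^P/m-1)^2\big)$.*

*Proof.* The first marginal constraint reads $e^{-a(y)}m(y)=\int e^bg(y|\cdot)\,dP$. Since $g(y|\cdot)$ is bounded away from zero, $P(e^b)$ is finite. We normalize it to one, which gives the formula for $a$.

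Any two mixtures of $g(y|\cdot)$ have ratio at most $W(y)$, so $|a|\le\log W$. The second constraint gives $e^{-b(\theta)}=m\big(g(\cdot|\theta)/m^R\big)\in[1/H,H]$. The bounds on $k=e^bg/m^R$ follow.

The kernel $y\mapsto R(\cdot|y)=k(y,\cdot)P$ maps $m$ to $P$ and $m^R$ to $R$. Also, every $g(\cdot|\theta)$ dominates $m/W$, which has mass at least $1/H$. Therefore

$$\|P-R\|\le\|m-m^R\|\le\|m-m^P\|+(1-1/H)\|P-R\|,$$

and so $\|P-R\|\le H\|m-m^P\|$.

Put $\delta=|m^R/m-1|$. Then $\delta\le|m^P/m-1|+HW\|m-m^P\|$, which gives

$$m(W^3\delta^2)\le4H^3\,m\big(W^3(m^P/m-1)^2\big).$$

Since $|a|\le W\delta$, this bounds $m(Wa^2)$. Finally, $P(b)\le0$ by Jensen's inequality, so $\mathcal E(P)\le\mathrm{KL}(m;m^R)\le\chi^2(m;m^R)\le m(W\delta^2)$. ∎

## B Proofs for Section 2

**Proposition 2.1.** For $j\in\mathcal J_i$ we have $\pi_j=C_j\,v\,e^{\ell_i(Y_j,\cdot)}$. Here $C_j$ is a constant and $1/v$ is the likelihood of the reference study. Absorbing the constants into the weights gives

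$$G_i(P)=\hat V_{\ell_i}(P)+P(\log v)+J_i^{-1}\sum_{j\in\mathcal J_i}\log C_j.$$

Thus $G_L-G_S$ differs by a term free of $P$ from

$$\Lambda(P)=\hat V_{\ell_L}(P)-\hat V_{\ell_S}(P).\tag{10}$$

This involves neither $\nu$, nor the order, nor the reference study. The same cancellation shows that $\Pi_j^\varphi=\hat\rho_j$. ∎

**Proposition 2.2.** Up to terms free of $\theta$, we have $\ell_i(D_j,\theta)=-n_i(D_j-\theta)^2/2$. In (7), write $\theta=\mu+u$ and $D_j=\bar D_i+e_j$. Under any splitting, $e_j-u$ averages to zero. Hence $\hat V_{\ell_i}$ equals $-n_i(\mu-\bar D_i)^2/2$ plus a term free of $\mu$. Completing the square in (10) gives the first claim.

The risk of $\hat\mu$ does not depend on $(\mu,\nu)$. It therefore suffices to prove minimaxity over the priors $e^{b\theta}d\theta$, $b\in\mathbb R$. For these, $\Pi_j=\mathcal N(D_j+b/n_i,\,1/n_i)$.

The reports are thus equivalent to two normal samples with known variances and unrestricted means $\mu_i=\mu+b/n_i$. The target is $\mu=(n_L\mu_L-n_S\mu_S)/(n_L-n_S)$, and $\hat\mu$ is the same combination of the two sample means. Its constant risk is the limit of the Bayes risks under increasingly diffuse normal priors on $(\mu_L,\mu_S)$. So it is minimax. ∎

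## C Proofs of the identification results

**Theorem 3.1.** Take the potentials for $m_i$, $P$ and $\ell_i$, and put

$$g'(y|\theta)=e^{a(y)+b(\theta)}g_i(y|\theta),\qquad\nu'=e^{-b}\nu.$$

By the marginal constraints, $\int g'(\cdot|\theta)P(d\theta)=m_i$, and $g'(\cdot|\theta)$ is a density for $P$-almost every $\theta$. The exceptional set is $\nu$-null, and there we set $g'=g_i$.

The evidence $Y$ therefore has the same law in both models. It also leads to the same posterior, because $g'(y|\cdot)\nu'=e^{a(y)}g_i(y|\cdot)\nu$. ∎

**Lemma 3.2.** Let $T$ draw a size $n'$ from the size distribution of group $S$, and keep a uniformly chosen subset of $n'$ observations. Then $F_{L,\theta}T=F_{S,\theta}$.

The contraction is the subset inequality of Han (1978), whose proof we recall. Let $p$ be the law of one observation given $\theta$, and let $F_n$ be any law of $n$ observations. By the chain rule,

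$$\mathrm{KL}(F_n;p^{\otimes n})=\sum_{l=1}^n\kappa_l,\qquad\kappa_l=\mathbb E\,\mathrm{KL}\big(F_n(dx_l|x_1,\dots,x_{l-1});p\big).$$

By convexity, the divergence of the marginal on a subset is at most the sum of the $\kappa_l$ over that subset. Its average over subsets of size $n'$ is therefore at most $(n'/n)\,\mathrm{KL}(F_n;p^{\otimes n})$.

For general $F$, let $F(n)$ be the probability of size $n$ and $F_n$ the conditional law. Convexity and the chain rule give

$$\mathrm{KL}(FT;F_{S,\theta})\le\frac{n_S}{n_L}\sum_nF(n)\,\mathrm{KL}(F_n;p^{\otimes n})\le\frac{n_S}{n_L}\,\mathrm{KL}(F;F_{L,\theta}).\qquad∎$$

**Theorem 3.3.** Let $\gamma$ be the law of $(\theta,Z,D)$ that attains $\mathcal E_L(P)$. By the chain rule, $\mathcal E_L(P)=K_1+K_2$, where

$$K_1=\mathbb E_\gamma\,\mathrm{KL}\big(\gamma(dz|\theta);h(\cdot|\theta)\big),\qquad K_2=\mathbb E_\gamma\,\mathrm{KL}\big(\gamma(D\in\cdot\,|\theta,Z);F_{L,\theta}\big).$$

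Both terms are finite. Now pass $D$ through $T$, leaving $(\theta,Z)$ unchanged. This turns $m_L$ into $m_S$, so the result is a coupling of $m_S$ and $P$. By (O), its divergence is at most $K_1+\eta K_2$. Hence

$$\mathcal E_L(P)-\mathcal E_S(P)\ge(1-\eta)K_2.$$

The quantity $K_2$ is the divergence of $\gamma$ from the law that keeps $(\theta,Z)$ and redraws $D$ from $F_{L,\theta}$. The $D$-marginals of these two laws are $\int F_{L,\theta}\,dP_0$ and $\int F_{L,\theta}\,dP$. By data processing, $K_2\ge I(P)$.

For sharpness, take the model of Section 2.3 with $P_0=\mathcal N(0,\tau^2)$ and $P=\mathcal N(\mu,\tau^2)$. The centring argument of Appendix B, together with $\mathcal E_i(P_0)=0$, gives $\mathcal E_i(P)=n_i\mu^2/2$. Also $I(P)=\mu^2/\{2(\tau^2+1/n_L)\}$. The ratio $(\mathcal E_L-\mathcal E_S)/I$ tends to $1-n_S/n_L$ as $\tau\to0$. ∎

**Proposition 3.4.** The chain rule and data processing give, for all $P$ and $R$,

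$$\mathrm{KL}(m_i;m_i^R)\le\mathcal E_i(P)+\mathrm{KL}(P;R).$$

For given $P$, equality holds at the measure $R$ of Lemma A.2. For given $R$, it holds at $P=\int R(\cdot|y)\,m_i(dy)$, as the coupling $m_i(dy)R(d\theta|y)$ shows. Hence

$$\mathcal E_i(P)=\max_R\{\mathrm{KL}(m_i;m_i^R)-\mathrm{KL}(P;R)\},\qquad\mathrm{KL}(m_i;m_i^R)=\min_P\{\mathcal E_i(P)+\mathrm{KL}(P;R)\}.$$

So $\mathcal E_L\ge\mathcal E_S$ everywhere if and only if the two divergences are ordered everywhere. Since $\mathcal E_i(P_0)=0$, this is the claim. ∎

## D Proofs of concentration

By (10), $Q^\dagger\propto e^{\beta J\Lambda}Q$, where we write $\Lambda(\varphi)=\Lambda(P_\varphi)$.

### D.1 Proof of Theorem 3.5

Fix a group, and first suppose that $|\ell|\le t$. For any weights, the integrand in (2) has oscillation at most $2t$. Therefore

$$|\hat V_\ell(P)-\hat V_\ell(P')|\le t\|P-P'\|.$$

The marginal constraints show that $a$ and $b$ also have oscillation at most $2t$, so $k$ is bounded away from zero and infinity. By (8), the strong law, Lemma A.1 and the Borel–Cantelli lemma, $\hat V_\ell(P)\to V_\ell(P)$ almost surely for each $P$. The Lipschitz bound passes to the limit, and the convergence is uniform on the compact family $\{P_\varphi\}$.

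For $\ell=\ell_i$, let $\ell^t$ be $\ell$ clipped to $[-t,t]$. By (4), $|\ell-\ell^t|\le(A_i-t/2)_++(A-t/2)_+$. By (7),

$$|\hat V_\ell(P)-\hat V_{\ell^t}(P)|\le\hat m\big((A_i-t/2)_+\big)+P\big((A-t/2)_+\big).$$

The same bound holds for $V$, with $m$ in place of $\hat m$. Let $J\to\infty$ and then $t\to\infty$, using uniform integrability. We find that $\Lambda$ converges uniformly, almost surely, to the continuous function $-(\mathcal E_L-\mathcal E_S)$.

By Theorem 3.3, this limit is zero at $\varphi_0$ and negative elsewhere. For some $\varepsilon>0$, it is at most $-3\varepsilon$ outside $B$ and at least $-\varepsilon$ on a neighbourhood $B'$ of $\varphi_0$. Eventually, then, $Q^\dagger(B^c)\le e^{-\beta J\varepsilon}/Q(B')$, which tends to zero. ∎

### D.2 Proof of Theorem 3.6 and Corollary 3.7

Fix $\varphi$ and put $\zeta_i=(\hat m_i-m_i)(a_i)$. By (8),

$$\Lambda=-(\mathcal E_L-\mathcal E_S)-\zeta_L+\zeta_S-\Delta_L+\Delta_S.\tag{11}$$

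Let $B_i$ be the average of $\|k_jP_\varphi-P_\varphi(\cdot|Y_j)\|^2$ over $\mathcal J_i$. Its terms are independent and lie in $[0,4]$. By the chain rule and Pinsker's inequality, their mean is at most $2\mathcal E_i$. The minimum in (8) is attained at $\hat\rho_j=\Pi_j^\varphi$, so Pinsker's inequality also gives

$$M\le\sum_i(4\Delta_i+2B_i).\tag{12}$$

*Exponential moments.* There are $C_1$ and $\lambda_0\le1/4$, depending only on $H$, such that for $0\le\lambda\le\lambda_0$,

$$\mathcal E_i\le C_1I,\qquad\mathbb Ee^{\pm\lambda J\zeta_i}\le e^{C_1\lambda^2JI},\qquad\mathbb Ee^{\lambda JB_i}\le e^{C_1\lambda JI},\qquad\mathbb Ee^{\lambda J\Delta_i}\le5.$$

The first bound is Lemma A.2 with (M). The second follows from the same lemma and $e^{sa}\le1+sa+s^2Wa^2/2$, with $s=\pm\lambda J/J_i$. The third uses $e^x\le1+2x$ on $[0,1]$. The fourth is Lemma A.1 with $U=HW_i$.

Take $C=\max(2+14C_1,\,10/\lambda_0)$ and $\beta\le c=(1-\eta)/C$.

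*Numerator.* By (11), (12) and Theorem 3.3,

$$\Lambda+cI+cM\le-(1-\eta-c)I-\zeta_L+\zeta_S+2\Delta_S+2cB_L+2cB_S.$$

Apply Hölder's inequality with exponent 5 to the five random terms:

$$\mathbb Ee^{\beta J(\Lambda+cI+cM)}\le2\exp\big\{\beta JI\,[-(1-\eta)+c+10C_1\beta+4C_1c]\big\}\le2e^{-c\beta JI}.$$

So $X_1=\int e^{\beta J(\Lambda+cI+cM)}dQ$ has mean at most $2\int e^{-c\beta JI}dQ$.

*Denominator.* By (11), $-\Lambda\le C_1I+\zeta_L-\zeta_S+\Delta_L$. Hölder's inequality with exponent 3 gives $\mathbb Ee^{-\beta J\Lambda}\le2e^{C\beta JI}$.

Put $X_0=\int e^{\beta J\Lambda}dQ$, $z=\int e^{-C\beta JI}dQ$ and $Q'=e^{-C\beta JI}Q/z$. By Jensen's inequality,

$$\mathbb E(1/X_0)\le z^{-1}\int\mathbb Ee^{-\beta J(\Lambda+CI)}\,dQ'\le2/z.$$

The left side of (6) is $\mathbb E\sqrt{X_1/X_0}$, so the Cauchy–Schwarz inequality proves the theorem.

For Corollary 3.7(a), the numerator on the right of (6) is $O((\beta J)^{-d/2})$, and the denominator is at least a constant times $(\beta J)^{-d/2}$. The right side is therefore bounded, and Markov's inequality gives the claim. For (b), the right side is at most $2e^{(1+C\beta)J\varepsilon_J^2/2}$, so any $t>(1+C\beta)/(c\beta)$ works. ∎
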